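# Using Experiments to Correct for Selection on Any Number of Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Administrative data often record a primary outcome that an experiment on the same treatment does not. Athey, Chetty and Imbens remove the selection bias for that outcome using secondary outcomes recorded in both samples. Their control function model allows no more confounders than there are secondary outcomes. This paper determines what can be achieved with no restriction on the number of confounders or on how they act. Take any $k+1$ outcomes, and correct each one with an average of the Athey–Chetty–Imbens formula over subsets of the others. The errors sum to at most a constant that depends only on overlap, and this procedure is exactly minimax. If the primary outcome is exchangeable with the secondary outcomes, its expected squared bias is therefore of order $1/k$. The original formula does not have this property. With $m$ experimental units, $n$ observational units, and a latent propensity score of at least $\delta$, the minimax mean squared error for bounded outcomes is of order $\log(1/\delta)/k+1/m+1/(\delta n)$. When $k$ and $n$ are large relative to $m$, a weighting estimator is asymptotically normal and at least as precise as if the experiment had measured the primary outcome.

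## 1 Introduction

Experiments give credible estimates of causal effects, but only for the outcomes they measure. Observational data sets cover more outcomes and longer horizons, but their units select into treatment. Athey, Chetty and Imbens (2020; ACI below) combine the two. In their application, small classes raise third grade scores by 0.181 in Project STAR, while the same comparison in New York schools gives $-0.087$. They attribute the gap to selection and use it to adjust the New York comparison of eighth grade scores. Table 1 shows the structure of the data.

**Table 1. What each sample records**

| Sample | Treatment $W$ | Secondary outcomes $Y_1,\dots,Y_k$ | Primary outcome $Y_0$ |
|---|---|---|---|
| Experimental | randomized | yes | no |
| Observational | selected | yes | yes |

The adjustment is exact under *latent unconfoundedness*, the assumption that treatment is independent of the primary potential outcome given the secondary potential outcomes. ACI motivate it with a model in which the confounder can be recovered from the secondary outcomes. They point out that this limits the dimension of the confounder.

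Later work has not removed this kind of requirement. Chen and Ritzwoller (2023) derive efficient estimators under latent unconfoundedness. Imbens et al. (2025) allow persistent confounders, using sequential independence restrictions and completeness conditions. Ghassami et al. (2022) use equal biases, instruments or additional proxies. Kawato (2026) has the experiment measure the confounder. Lal, Imbens and Hull (2026) study many noisy proxies for latent surrogates in a linear factor model. On the negative side, Obradović (2024) shows that without modeling assumptions the experiment does not narrow the bounds for a given long-term outcome.

We ask what the experiment can do if there are arbitrarily many confounders, acting in arbitrary ways. The answer rests on the fact that overlap puts a fixed budget on selection. When the correction fails for an outcome, that outcome carries information about selection that the earlier outcomes did not. This can happen only a limited number of times.

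The first and main contribution makes this precise. Averaging the ACI formula over subsets of the secondary outcomes gives a correction whose total error, summed over all outcomes, does not grow with their number. No procedure has a smaller worst-case total (Theorem 1). The result needs no completeness, exclusion, monotonicity or smoothness condition, and the secondary outcomes need not predict the primary one. Theorem 2 is a version for outcomes ordered in time.

The second contribution concerns the original formula. Its bias can stay bounded away from zero for every outcome, however many there are. If outcomes are sampled independently from a larger universe, its worst-case squared bias is of exact order $(\log k)/k$ (Theorem 3).

The third contribution is the statistical theory. We find the minimax rate in all four parameters $(k,m,n,\delta)$, prove asymptotic normality, and give a finite-sample confidence interval that is valid without overlap (Theorems 4–6).

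These guarantees are averages over outcomes or over dates. They apply to a particular primary outcome only if it is not special, in a sense discussed in Section 3.4. By Obradović's result some such condition is unavoidable.

Several ingredients are borrowed. Treating measured variables as a random sample goes back to Altonji, Elder and Taber (2005) for covariates, and underlies the calibration method of Schuemie et al. (2014). The model of Section 3.4 is a nonlinear factor model like those of Feng (2020) and Athey and Imbens (2025), who use smoothness to find units with similar latent characteristics. D'Amour et al. (2021) show that overlap bounds average imbalance in terms of the largest eigenvalue of a covariance matrix. Chamberlain and Rothschild (1983) bound asset pricing errors in the same way after removing factors. Our bounds involve no eigenvalues or factor structure.

The proof of Theorem 1 uses the random-conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Theorem 2 is related to Blackwell and Dubins (1962) and Sharan et al. (2018). The estimator is a penalized form of entropy balancing (Hainmueller, 2012), studied for synthetic controls by Arkhangelsky and Hirshberg (2023). We analyze it with a leave-one-out stability argument (Bousquet and Elisseeff, 2002; Zhang, 2003), applied across outcomes. Chen (2023) similarly brings learning theory to synthetic controls by treating periods as observations.

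## 2 Two Examples

### 2.1 Set Up

Each unit has potential outcomes $Y_0(w),\dots,Y_k(w)$ for $w\in\{0,1\}$. The target is $\mathbb E[Y_0(1)-Y_0(0)]$ in the observational population. The two terms are handled separately, so we fix $w$ and write $Y_j$ for $Y_j(w)$. Everything may be read as conditional on pre-treatment variables.

Let $P$ be the distribution of $(Y_0,\dots,Y_k)$ in the observational population. Let $Q$ be its distribution among the units with $W=w$, and let $p\in(0,1)$ be their share. Subscripts denote marginals. Suppose $P$ has a density $\rho$ with respect to $Q$. Then
$$\rho=\frac{p}{\Pr(W=w\mid Y_0,\dots,Y_k)} .$$
Conversely, any density $\rho\ge p$ arises from some selection mechanism.

The observational sample identifies $Q$, and the experiment identifies $P_{\{1,\dots,k\}}$. For a set $A$ of outcomes, write $\rho_A=\mathbb E_Q[\rho\mid Y_A]=dP_A/dQ_A$. The ACI correction of outcome $j$ based on $A$ is the distribution $P^A_j$ defined by
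$$\int f\,dP_j^A=\mathbb E_P\big[\mathbb E_Q[f(Y_j)\mid Y_A]\big]=\mathbb E_Q[\rho_A f(Y_j)]. \tag{2.1}$$
These are its imputation and weighting forms. ACI take $A$ to contain all the secondary outcomes. The empty set gives the uncorrected distribution $Q_j$.

### 2.2 One Confounder for Each Outcome

Suppose the outcomes are independent under $Q$, with mean zero and variance one, and selection depends on all of them. The secondary outcomes do not predict the primary one, so the correction does nothing. However, Bessel's inequality gives
$$\sum_{j=0}^k(\mathbb E_PY_j-\mathbb E_QY_j)^2=\sum_{j=0}^k\big(\mathbb E_Q[(\rho-1)Y_j]\big)^2\le \operatorname{Var}_Q(\rho).$$
The right side is bounded by overlap alone, so most outcomes need little correction.

At the other extreme all outcomes are equal. Each can then have a large bias, but the correction is exact. One might guess that the correction also works for most outcomes in every intermediate case. It does not.

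### 2.3 A Case in Which the Correction Does Harm

Under $Q$, let $R,Z_0,\dots,Z_k$ be independent standard normals, and let
$$Y_j=Z_j-\bar Z+sR,\qquad a=\sqrt{k/(k+1)},\qquad s=a/k .$$
Selection depends only on $R$, which has mean $b$ under $P$. The uncorrected bias of each outcome is $-sb$, which is of order $1/k$.

Put $Z=(Z_0-\bar Z)/a$, a standard normal. The secondary outcomes sum to $a(R-Z)$, and their differences are independent of $(R,Z)$. Hence
$$\mathbb E_Q[Y_0\mid Y_1,\dots,Y_k]=(s-a)(R-Z)/2 .$$
The corrected mean has bias $-(a+s)b/2$, which tends to $-b/2$. By symmetry this is true whichever outcome is primary. Conditioning on all the other outcomes creates a bias that does not shrink with $k$.

## 3 The General Case

### 3.1 Maintained Assumptions

We keep ACI's three assumptions on the design.

**Assumption 1 (Target Population).** The observational units are drawn at random from the population of interest.

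**Assumption 2 (Internal Validity).** In the experiment, treatment is independent of the potential outcomes.

**Assumption 3 (External Validity).** The potential outcomes have the same distribution in the two populations.

We measure the total amount of selection by the relative entropy
$$D(P\|Q)=\mathbb E_P[\log\rho].$$
Suppose treatment is unconfounded given a latent variable $U$ of any dimension, and let $e(U)=\Pr(W=w\mid U)$. Jensen's inequality gives $D(P\|Q)\le\mathbb E_P[\log(p/e(U))]$. In particular, $e(U)\ge\delta$ implies $D(P\|Q)\le\log(1/\delta)$ for every $k$.

### 3.2 Correction Without Latent Unconfoundedness

A *procedure* is any rule that, for each $j$, maps $Q$ and the $P$-distribution of the other $k$ outcomes to a distribution $\hat P_j$ for $Y_j$.

The *averaged correction* chooses the number of secondary outcomes uniformly from $\{0,\dots,k\}$, chooses that many at random, and averages (2.1):
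$$\bar P_j=\frac1{k+1}\sum_{l=0}^k\binom kl^{-1}\sum_{A\not\ni j,\ |A|=l}P_j^A .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $P\ll Q$.*

*(i) For any outcomes and any selection mechanism,*
$$\sum_{j=0}^kD(P_j\,\|\,\bar P_j)\le D(P\,\|\,Q).$$

*(ii) If $\operatorname{Var}_Q(\rho)<\infty$, then for any functions with $\operatorname{Var}_Q f_j(Y_j)\le1$,*
$$\sum_{j=0}^k\Big(\int f_j\,d\bar P_j-\int f_j\,dP_j\Big)^2\le\operatorname{Var}_Q(\rho).$$

*(iii) For every $k$, $p$, $\kappa>0$ and every procedure, there is a population with $D(P\|Q)=\kappa$ and $\sum_jD(P_j\|\hat P_j)\ge\kappa$.*

All proofs are in the appendix. Parts (i) and (iii) say that the averaged correction is exactly minimax, for all values of $\kappa$ at once.

**Remark 1.** The bound covers whole distributions and is unchanged by one-to-one transformations of the individual outcomes. By Pinsker's inequality, at most $D(P\|Q)/(2\epsilon^2)$ outcomes have a total variation error above $\epsilon$. For example, if $p=1/2$ and $0.1\le e(U)\le0.9$, then $D(P\|Q)\le\log(5/3)$. With 100 outcomes, the root mean squared total variation error is then below 0.051.

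**Remark 2.** The budget can be replaced by an identified quantity. Average over $l\le k-1$ only, and call the result $\tilde P_j$. The same proof gives
$$\sum_jD(P_j\|\tilde P_j)\le\frac1k\sum_jD(P_{-j}\|Q_{-j}).$$
On average, the remaining error is at most $1/k$ times the observed discrepancy between the experimental and observational distributions of the secondary outcomes.

### 3.3 Outcomes Ordered in Time

In this subsection only, $Y_1,Y_2,\dots$ are outcomes in successive periods. An experiment that has run for $t$ periods reveals $P_{[t]}$, where $[t]=\{1,\dots,t\}$. The target is the joint distribution of the next $h$ outcomes, indexed by $B_t=\{t+1,\dots,t+h\}$. Here the ACI formula needs no modification.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $D(P_{[t]}\|Q_{[t]})\le\kappa$ for all $t$. Then*
$$\sum_{t=0}^\infty D\big(P_{B_t}\,\big\|\,P^{[t]}_{B_t}\big)\le h\kappa .$$
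*No forecast based on $Q$ and $P_{[t]}$ has a smaller worst-case sum.*

No stationarity or Markov condition is involved. If the length of follow-up is drawn uniformly from $\{0,\dots,T-1\}$, the expected error over the next $h$ periods is at most $h\kappa/T$ by design.

### 3.4 Sampled Outcomes

Return to the setting of Theorem 1. Suppose the primary outcome is equally likely to be any of the $k+1$. Its expected error is then at most $D(P\|Q)/(k+1)$. The experimenter can arrange this by drawing the measured outcomes at random from a list, in which case the bound holds on average over the rest of the list. Otherwise it is a modeling assumption, for which the following is a convenient form.

**Assumption 4 (Sampled Outcomes).** For unit $i$ and outcome $j=0,\dots,k$,
$$Y_{ij}(w)=g_w(U_i,V_j,\xi_{ij})\in[-1,1].$$
The $V_j$ are i.i.d., the $\xi_{ij}$ are i.i.d., and these are independent of each other and of all $(U_i,W_i)$. Assumptions 2 and 3 hold for $U_i$.

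The unit characteristics $U_i$ and the outcome characteristics $V_j$ are unobserved and may be infinite dimensional. The function $g_w$ is unknown and only measurable. Every infinite array that is exchangeable in both rows and columns is a mixture of arrays of this form (Aldous, 1981).

**Assumption 5 (Latent Overlap).** In the observational population, $e(U_i)\ge\delta>0$.

From here on $P$ and $Q$ also denote the distributions of $U$ in the population and in arm $w$, and $\rho=p/e(U)$. Expectations $\mathbb E_P$ and $\mathbb E_Q$ hold the $V_j$ fixed. The estimand is $\theta=\mathbb E_P[Y_0]$, the mean of the primary outcome that was actually drawn. An unsubscripted $\mathbb E$ also averages over the $V_j$.

**Remark 3.** Assumption 4 does not make treatment effects similar across outcomes. Our estimators are weighted means of the primary outcome, with weights that do not depend on it. The primary outcome may therefore be $a_w+b_wY_0(w)$ for arbitrary unknown $a_w,b_w$, with errors multiplied by $|b_w|$.

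**Remark 4.** The primary outcome may also differ systematically from the secondary ones. If the distribution of $V_0$ has a density at most $L$ with respect to that of $V_1$, the upper bounds in Theorems 3 and 4 are multiplied by at most $L$. For asymptotic normality any density will do.

Independent sampling rules out the example of Section 2.3 and restores the original formula, at the cost of a logarithm. Let $\theta^{\rm ACI}=\mathbb E_P\big[\mathbb E_Q[Y_0\mid Y_1,\dots,Y_k]\big]$.

**Theorem 3.** *Under Assumptions 1–5,*
$$\mathbb E(\theta^{\rm ACI}-\theta)^2\le\operatorname{Var}_Q(\rho)\,\frac{1+16\log(2k^2)}{k}.$$
*For every large $k$ there is a model with $\delta=1/4$ in which the left side is at least $(\log k)/(400k)$.*

## 4 Estimation and Inference

Let there be $n$ observational units and $m$ experimental units in arm $w$. The averaged correction involves conditional expectations given many variables, which are hard to estimate. They turn out to be unnecessary.

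### 4.1 A Weighting Estimator

Let $t_j$ be the experimental mean of outcome $j$. For probability weights $\omega$ on the observational units, define
$$r_j(\omega)=\sum_{i=1}^n\omega_iY_{ij}-t_j,\qquad H(\omega)=\sum_{i=1}^n\omega_i\log(n\omega_i).$$
For $\lambda\ge3$, let $\hat\omega$ minimize the strictly convex function
$$\sum_{j=1}^kr_j(\omega)^2+\lambda H(\omega),$$
and let $J$ be the minimum value. The estimator is $\hat\theta=\sum_i\hat\omega_iY_{i0}$. It uses only the experimental means and does not require knowing $\delta$.

**Theorem 4.** *Let*
$$\mathcal R=\frac{\log(1/\delta)}k+\frac1m+\frac1{\delta n}.$$

*(i) Under Assumptions 1–5 and with $\lambda=3$, $\ \mathbb E(\hat\theta-\theta)^2\le32\,\mathcal R$.*

*(ii) There is an absolute constant $c>0$ such that, for all $k,m,n\ge1$ and $\delta\le1/4$, every estimator has mean squared error at least $c\min(1,\mathcal R)$ in some model satisfying Assumptions 1–5.*

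The dimension of the confounder does not appear. For fixed $\delta$ and $n\ge m$, the experimental rate $m^{-1/2}$ is uniformly attainable if and only if $k$ is at least of order $m$.

### 4.2 Large Samples

Let $\mu(u,v)=\mathbb E[g_w(u,v,\xi)]$. Let $\bar\mu$ be the average of $\mu(U_i,V_0)$ over the experimental units. This is the imputation estimator of a researcher who observes their confounders and knows the regression function.

**Theorem 5.** *Fix a model satisfying Assumptions 1–5. Let $m\to\infty$, $n/m\to\infty$ and $k/m\to\infty$, and take $\lambda=3+\sqrt{k/m}$. Then*
$$m\,\mathbb E(\hat\theta-\bar\mu)^2\to0 .$$
*If $\sigma_0^2=\operatorname{Var}_P\,\mu(U,V_0)$ is positive almost surely, then $\sqrt m(\hat\theta-\theta)/\sigma_0$ converges in distribution to a standard normal. This remains true if the distribution of $V_0$ is only absolutely continuous with respect to that of $V_1$.*

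Since $\sigma_0^2\le\operatorname{Var}_P(Y_0)$, the estimator is asymptotically at least as precise as the experimental mean of the primary outcome would have been.

No variance estimate is needed. Split the experimental units into a fixed number $B$ of equal batches and compute $\hat\theta$ from each. By Theorem 5 the estimates are asymptotically independent and normal given $V_0$. Their $t$-statistic therefore has a limiting $t_{B-1}$ distribution, as in Ibragimov and Müller (2010).

### 4.3 Intervals That Do Not Assume Overlap

The minimum value $J$ shows how hard it is to reconcile the two samples. It can take the place of Assumption 5.

**Theorem 6.** *Suppose Assumptions 1–4 hold, $\lambda\ge3$, and $4/(k+1)<\alpha<1/2$. With probability at least $1-2\alpha$,*
$$|\hat\theta-\theta|\le2\sqrt{\frac{J}{\alpha(k+1)-4}}+\sqrt{\frac{2\log(2/\alpha)}m}.$$
*If also Assumption 5 holds, $\lambda=3$ and $\alpha(k+1)\ge8$, the expected squared length of this interval is at most $C_\alpha\mathcal R$, where $C_\alpha$ depends only on $\alpha$.*

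## 5 Conclusion

An experiment can correct for selection without revealing the confounders. Overlap limits the total amount of selection, and averaging the ACI correction turns that limit into a bound on the total error across outcomes. For a typical outcome, the worst-case bias then depends on the number of secondary outcomes and not on the number of confounders.

The results have two limits. They do not protect a primary outcome that is confounded in a way no comparable outcome is, since one outcome can use the whole budget. They are also weak when $k$ is small, as in the class size application, where $k=1$. The lower bounds show that doing better requires further assumptions.

## Appendix: Proofs of Results

**Proof of Theorem 1.** (i) Assume $D(P\|Q)<\infty$ and put $d(A)=D(P_A\|Q_A)$. For $j\notin A$, consider the distribution of $Y_{A\cup j}$ with density $\rho_A$ relative to $Q$. Its $j$th marginal is $P^A_j$. Taking marginals reduces relative entropy, so
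$$D(P_j\|P_j^A)\le\mathbb E_P\log\frac{\rho_{A\cup j}}{\rho_A}=d(A\cup j)-d(A). \tag{A.1}$$

Order $\{0,\dots,k\}$ uniformly at random, and let $A_j$ be the set of predecessors of $j$. Its size is uniform on $\{0,\dots,k\}$, and given its size it is a uniformly chosen subset. Hence $\bar P_j=\mathbb E[P_j^{A_j}]$. By convexity and (A.1),
$$\sum_jD(P_j\|\bar P_j)\le\mathbb E\sum_j\big[d(A_j\cup j)-d(A_j)\big].$$
For each ordering the sum telescopes to $D(P\|Q)$. Stopping the sum before the last position, and multiplying by $(k+1)/k$, gives Remark 2.

(ii) The error of $P_j^A$ for $f_j$ is $\mathbb E_Q[(\rho_A-\rho_{A\cup j})(f_j-\mathbb E_Qf_j)]$. By Cauchy–Schwarz its square is at most $\mathbb E_Q\rho_{A\cup j}^2-\mathbb E_Q\rho_A^2$. Average and telescope as before.

(iii) Choose $M$ and a distribution $\pi$ on $\mathbb Z_M$ with $\min\pi\ge p/M$ and relative entropy $\kappa$ from the uniform distribution. For large $M$, a mixture of the uniform distribution and a point mass will do.

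Under $Q$, let $I$ be uniform on $\{0,\dots,k\}$ and let $\zeta$ be independent and uniform on $\mathbb Z_M$. Set $Y_j=\zeta$ if $I=j$, and $Y_j=*$ otherwise. For $s\in\mathbb Z_M^{k+1}$, let $P^s$ keep $I$ uniform and give $\zeta$ the distribution $\pi(\cdot-s_I)$. Then $\rho\ge p$ and $D(P^s\|Q)=\kappa$.

The distribution of the outcomes other than $j$ does not depend on $s_j$, so neither does $\hat P_j$. The average of $P^s_j$ over $s_j$ is $Q_j$. Therefore
$$\frac1M\sum_{s_j}D(P_j^s\|\hat P_j)=\frac1M\sum_{s_j}D(P_j^s\|Q_j)+D(Q_j\|\hat P_j)\ge\frac\kappa{k+1}.$$
Sum over $j$ and average over $s$. Some $s$ has total error at least $\kappa$. $\square$

**Proof of Theorem 2.** Apply (A.1) to the block $B_t$. The term for date $t$ is at most $d([t+h])-d([t])$. The function $t\mapsto d([t])$ is nondecreasing and bounded by $\kappa$. Each of its increments enters at most $h$ terms, which gives the bound.

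For the converse, let every outcome except $Y_h$ be constant. Let $Y_h$ be uniform on $\mathbb Z_M$ under $Q$ and have distribution $\pi(\cdot-s)$ under $P$. The forecasts at dates $0,\dots,h-1$ cannot depend on $s$. As above, each has error at least $\kappa$ on average over $s$. $\square$

**Proof of Theorem 3.** *Upper bound.* We use Theorem 4.1 of Tropp (2012). For fixed symmetric $d\times d$ matrices $A_j$ and independent fair signs $\epsilon_j$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_j\epsilon_jA_j\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).$$

Draw $k$ further outcomes $Y_1',\dots,Y_k'$ according to Assumption 4. Given the outcome characteristics, view all $2k$ outcomes as vectors of norm at most one in $L^2(Q)$. Let
$$x=\rho-\mathbb E_Q[\rho\mid Y_1,\dots,Y_k],\qquad T=\sum_{j=1}^kY_j\otimes Y_j,\qquad T'=\sum_{j=1}^kY'_j\otimes Y'_j .$$
Then $Tx=0$ and $\|x\|^2\le\operatorname{Var}_Q(\rho)$. By (2.1), $\theta-\theta^{\rm ACI}=\langle x,Y_0\rangle$. The quantity to be bounded is therefore $\mathbb E\langle x,T'x\rangle/k$.

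Put $\ell=16\log(2k^2)$ and $S=T+T'+\ell I$. On the span of the $2k$ outcomes define $B_j=S^{-1/2}(Y_j\otimes Y_j)S^{-1/2}$, define $B_j'$ likewise, and let $A_j=B_j'-B_j$. Since $\|B_j\|,\|B_j'\|\le1/\ell$,
$$\sum_jA_j^2\preceq2\sum_j(B_j^2+B_j'^2)\preceq\frac2\ell\sum_j(B_j+B_j')\preceq\frac2\ell I .$$
Swapping $Y_j$ with $Y_j'$ changes the sign of $A_j$ and preserves the distribution of the Gram matrix. So $\lambda_{\max}(\sum_jA_j)$ is distributed as $\lambda_{\max}(\sum_j\epsilon_jA_j)$. It exceeds $1/2$ with probability at most $2k\exp(-\ell/16)=1/k$.

Outside this event $T'-T\preceq S/2$, that is, $T'\preceq3T+\ell I$. This gives $\langle x,T'x\rangle\le\ell\|x\|^2$. On the event, $\langle x,T'x\rangle\le k\|x\|^2$. Taking expectations proves the bound.

*Lower bound.* Let the $V_j$ be uniform on a universe of $M=\lceil2k/\log k\rceil$ groups with $k^2$ outcomes each. Under $Q$, let $R,Z_1,\dots,Z_M$ be independent fair signs. Take $\rho=1+R/2$ and $p=3/8$, so that $e\in\{1/4,3/4\}$.

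For each set $A$ of $k$ outcomes that misses some group, let $c(A)$ be the first group it misses, and put $K_A=(R+Z_{c(A)})/2\in\{-1,0,1\}$. Give each $v\in A$ a share in $\mathbb Z_3$. The shares are uniform subject to summing to $K_A$ modulo 3, independently across sets $A$ given $R$ and the $Z$'s. Let $U$ consist of $R$, the $Z$'s and all the shares. Outcome $v$ in group $c$ is $Z_c/2$ plus a one-to-one code of its shares with values in $[0,1/10]$.

The draws $V_1,\dots,V_k$ are distinct with probability at least $1-1/(2M)$. The number of missed groups has mean $M(1-1/M)^k\to\infty$. Its variance is at most its mean, because the indicators are negatively correlated. So with probability tending to one, the draws form a set $A$ of $k$ outcomes that misses a group.

The secondary outcomes then reveal three things: the $Z_c$ of the groups they meet, all the shares of $K_A$, and proper subsets of the other sets of shares. The last are independent of $R$, the $Z$'s and the shares of $K_A$. Hence $\mathbb E_Q[R\mid Y_1,\dots,Y_k]=K_A$, and $x=(R-Z_{c(A)})/4$.

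With probability $1/M$ the primary outcome lies in group $c(A)$. In that case $|\langle x,Y_0\rangle|\ge1/8-1/40=1/10$. The mean squared bias is therefore at least $(1-o(1))/(100M)$. $\square$

The results of Section 4 rest on two lemmas. Let $t_0$ be the unobserved experimental mean of the primary outcome, and define
$$F(\omega)=\sum_{j=0}^kr_j(\omega)^2+\lambda H(\omega),\qquad J_+=\min_\omega F(\omega).$$
Let $\omega^j$ minimize $F-r_j^2$, and put $\Delta_j=r_j(\omega^j)$. Thus $\omega^0=\hat\omega$ and $\Delta_0=\hat\theta-t_0$. Let $c_\lambda=(\lambda+1)^2/(\lambda-1)^2$, which is at most 4.

**Lemma A.1.** *For any data with $|Y_{ij}|\le1$, $\ \sum_{j=0}^k\Delta_j^2\le c_\lambda J_+$.*

*Proof.* By Pinsker's inequality, $H$ is 1-strongly convex on the simplex in the $\ell_1$ norm. Let $\omega^+$ minimize $F$, and put $u=\|\omega^j-\omega^+\|_1$. Strong convexity at the two minimizers gives
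$$F(\omega^j)-F(\omega^+)\ge\tfrac\lambda2u^2,\qquad(F-r_j^2)(\omega^+)-(F-r_j^2)(\omega^j)\ge\tfrac\lambda2u^2 .$$
Write $x=|\Delta_j|$ and $y=|r_j(\omega^+)|$, so that $|x-y|\le u$. Adding the two inequalities gives $x^2-y^2\ge\lambda(x-y)^2$. If $x>y$, this says $x+y\ge\lambda(x-y)$. In either case $x^2\le c_\lambda y^2$. Sum over $j$ and use $H\ge0$. $\square$

Under Assumption 4 the $k+1$ columns of the data are exchangeable. For any weights $\omega^\circ$ that depend only on the $U_i$ in the two samples, Lemma A.1 therefore gives
$$\mathbb E\Delta_0^2\le c_\lambda\Big(\mathbb E\,r_0(\omega^\circ)^2+\frac{\lambda\,\mathbb EH(\omega^\circ)}{k+1}\Big). \tag{A.2}$$

**Lemma A.2.** *Let $0\le\phi\le\Gamma$ with $\mathbb E_Q\phi(U)=1$. Let $\omega_i^\circ$ be proportional to $\phi(U_i)$, or uniform if these all vanish. Then*
$$\mathbb E\Big(\sum_i\omega_i^\circ Y_{i0}-\mathbb E_Q[\phi Y_0]\Big)^2\le\frac{4\Gamma}n,\qquad\mathbb EH(\omega^\circ)\le\log(2\Gamma)+4\Gamma .$$

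*Proof.* Let $\bar\phi$ be the sample mean of $\phi(U_i)$. The weighted mean differs from $n^{-1}\sum_i\phi(U_i)Y_{i0}$ by at most $|\bar\phi-1|$. Given $V_0$, both sample means have variance at most $\Gamma/n$, which proves the first claim.

If $\bar\phi\ge1/2$, then $H(\omega^\circ)\le\log(2\Gamma)$. The complementary event has probability at most $4\Gamma/n$, and $H\le\log n$ always. $\square$

**Proof of Theorem 4.** (i) Take $\phi=\rho$, which lies in $[p,p/\delta]$. Then $n\omega_i^\circ\le1/\delta$, so $H(\omega^\circ)\le\log(1/\delta)$. Given $V_0$, the mean $t_0$ is unbiased for $\theta$, has variance at most $1/m$, and is independent of the observational sample. Lemma A.2 gives
$$\mathbb E\,r_0(\omega^\circ)^2\le\frac4{\delta n}+\frac1m. \tag{A.3}$$
By (A.2),
$$\mathbb E(\hat\theta-\theta)^2\le2\,\mathbb E\Delta_0^2+\frac2m\le\frac{24\log(1/\delta)}k+\frac{10}m+\frac{32}{\delta n}.$$

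(ii) Take $p=1/2$ and set all potential outcomes for the other treatment to zero. Let $Q'$ be the distribution of $U$ in the other arm, so that $P=(Q+Q')/2$. Assumption 5 holds if $dQ'/dQ\le1/\delta-1$. It suffices to treat each term of $\mathcal R$ separately.

*First term.* Let $L=\min\{k+1,\lfloor\log_2(1/\delta-1)\rfloor\}$, which is at least one. Let $b$ be the smallest odd integer with $Lb\ge k+1$, so $b\le3(k+1)/L$. Under $Q$, let $U$ consist of $Lb$ independent fair signs $Z_c$, arranged in $L$ blocks of size $b$. Let $V_j$ be a uniformly chosen index and let $Y_j=Z_{V_j}$.

For a sign vector $s$, let $Q'$ be $Q$ conditioned on $\sum_c s_cZ_c>0$ in every block. Its density is at most $2^L\le1/\delta-1$. By symmetry $\theta=s_{V_0}\gamma/2$, where
$$\gamma=\mathbb E_Q|Z_1+\dots+Z_b|/b\ge(3b)^{-1/2}.$$
The inequality follows from Hölder's inequality and the second and fourth moments of the sum.

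With probability at least $(1-1/(k+1))^k\ge1/3$, the index $V_0$ differs from $V_1,\dots,V_k$. The distribution of the data then does not depend on $s_{V_0}$. Averaging over $s$, the risk is at least $1/(36b)\ge L/(108(k+1))$. This is at least a constant times $\min\{1,\log(1/\delta)/k\}$.

For the other two terms we use the two-point bound (Tsybakov, 2009, Section 2.4). If two distributions of the data have relative entropy at most $K$ and their estimands differ by $2\eta$, every estimator has average risk at least $\eta^2\exp(-K)/4$.

*Second term.* Let every outcome equal one sign $U$, which is fair under $Q$ and has mean $\pm1/(2\sqrt m)$ under $Q'$. Then $\theta=\pm1/(4\sqrt m)$, and $K$ is bounded by an absolute constant.

*Third term.* Let $U\in\{0,1\}$, with $Q(U=1)=2\delta$ and $Q'(U=1)=1$. Let the $V_j$ be fair signs, and put $\gamma=\frac12\min\{1,(\delta n)^{-1/2}\}$. Let $Y_{ij}=0$ if $U_i=0$, and otherwise let $Y_{ij}$ be a sign with mean $\gamma V_j$. Then $\theta$ has the sign of $V_0$, and $|\theta|\ge\gamma/2$. Only the observational values of $Y_0$ depend on $V_0$. The relative entropy between the two cases is at most $6\delta n\gamma^2\le3/2$. $\square$

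**Proof of Theorem 5.** Write $t_0=\bar\mu+\bar\varepsilon$. Given everything except the experimental $\xi_{i0}$, the term $\bar\varepsilon$ has mean zero. Its second moment is $\nu/m$ for a constant $\nu\le1$. It is therefore orthogonal to $\hat\theta-\bar\mu$ and to $\sum_i\omega_i^\circ Y_{i0}-\bar\mu$, and (A.2) becomes
$$m\,\mathbb E(\hat\theta-\bar\mu)^2\le(c_\lambda-1)\nu+c_\lambda\Big(m\,\mathbb E\Big(\sum_i\omega_i^\circ Y_{i0}-\bar\mu\Big)^2+\frac{m\lambda\,\mathbb EH(\omega^\circ)}{k+1}\Big). \tag{A.4}$$

Fix $\eta>0$. Finite linear combinations of indicators of rectangles are dense in $L^2$ of a product measure. So there is a finite partition of the range of $U$, into cells of positive probability, such that $\mu'(u,v)=\mathbb E_P[\mu(U,v)\mid U\in C(u)]$ satisfies
$$\mathbb E\,\mathbb E_P\big[(\mu-\mu')^2(U,V_0)\big]\le\eta .$$
Here $C(u)$ is the cell containing $u$.

Let $P_m$ be the empirical distribution of the experimental $U_i$, and take
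$$\phi(u)=\rho(u)\,\frac{P_m(C(u))}{P(C(u))}.$$
Then $\mathbb E_Q\phi=1$, and $\phi\le\Gamma=1/(\delta\min_CP(C))$. Moreover $\mathbb E_Q[\phi Y_0]=\int\mu'(u,V_0)\,dP_m(u)$. Given $V_0$, this differs from $\bar\mu$ by an average of $m$ independent centered terms. The difference has second moment at most $\eta/m$.

Apply Lemma A.2 conditionally on the experimental $U_i$. It shows that $\mathbb EH(\omega^\circ)$ is bounded and that
$$m\,\mathbb E\Big(\sum_i\omega_i^\circ Y_{i0}-\bar\mu\Big)^2\le2\eta+8\Gamma m/n .$$
Now $c_\lambda\to1$, $m\lambda/k\to0$ and $m/n\to0$. So the upper limit of (A.4) is at most $2\eta$, and $\eta$ was arbitrary.

The central limit theorem for $\bar\mu$ given $V_0$ yields the normal limit. An absolutely continuous change in the distribution of $V_0$ multiplies the joint distribution by a fixed integrable density. It therefore preserves $\sqrt m(\hat\theta-\bar\mu)\to0$ in probability, and with it the normal limit. $\square$

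**Proof of Theorem 6.** By Lemma A.1, at most $\alpha(k+1)$ indices satisfy $\Delta_j^2>4J_+/(\alpha(k+1))$. The columns are exchangeable and $J_+$ is symmetric in them. So index 0 is one of these with probability at most $\alpha$.

Otherwise, since $J_+\le F(\hat\omega)=J+\Delta_0^2$, we have $(\alpha(k+1)-4)\Delta_0^2\le4J$. By Hoeffding's inequality, $|t_0-\theta|\le\sqrt{2\log(2/\alpha)/m}$ with probability at least $1-\alpha$. This proves coverage.

For the length, evaluate the objective at the weights $\omega^\circ$ from the proof of Theorem 4(i). By (A.3), $\mathbb EJ\le3\log(1/\delta)+k(4/(\delta n)+1/m)\le4k\mathcal R$. $\square$
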